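# A short proof of the almost sure and mean rates of convergence for Lipschitz sample average approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the rates of convergence of Banholzer, Fliege and Werner for the sample average approximation. The setting is theirs: i.i.d. samples, a compact feasible set in $\mathbb R^n$, and a square-integrable integrand with a square-integrable Lipschitz constant. All rates follow from one inequality, which compares the increments of the sampling error with a random linear function. No Banach space limit theorem, entropy estimate or chaining is needed, and the scalar law of the iterated logarithm serves only to identify the exact constant. For objective functions and optimal values, we recover the almost sure rate $\sqrt{\log\log N/N}$ and obtain the rate $1/\sqrt N$ in mean. If the minimiser is unique and satisfies the second-order growth condition, the same two rates hold for optimal solutions, without any differentiability assumption.

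**Keywords** Stochastic programming · Sample average approximation · Law of the iterated logarithm · Rates of convergence in mean · Contraction inequality

## 1 Introduction

Consider, on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, the stochastic programme

$$\min_{x\in\mathcal X}\big\{f(x):=\mathbb E[h(x,\xi)]\big\},\tag{1}$$

in which $\mathcal X\subset\mathbb R^n$ is nonempty and compact, $\xi$ is a random vector, and each $h(x,\cdot)$ is Borel measurable. Given independent copies $\xi_1,\xi_2,\dots$ of $\xi$, the *sample average approximation* (SAA) of (1) is

$$\min_{x\in\mathcal X}\Big\{\hat f_N(x):=\frac1N\sum_{i=1}^N h(x,\xi_i)\Big\}.\tag{2}$$

We write $f^*$ and $\hat f_N^*$ for the two optimal values, $x^*$ for a solution of (1), and $\hat x_N^*$ for any measurable choice of a solution of (2).

Banholzer et al (2022) determined how fast these estimators converge when $h$ is Lipschitz in $x$ and second moments exist. Let $b_N:=\sqrt{2\operatorname{LLog}(N)/N}$, where $\operatorname{LLog}(N)$ equals $\log\log N$ for $N\ge e^e$ and $1$ otherwise. Their central result is that $\|\hat f_N-f\|_\infty$ is $O(b_N)$ almost surely, with the exact constant, and $o(b_N)$ in mean. From this they obtain rates for optimal values and, under a growth condition, for optimal solutions. The proof rests on the compact law of the iterated logarithm (LIL) in $C(\mathcal X)$ and its characterisation, due to Kuelbs (1976, 1977). The usual route to this LIL has two stages. An entropy argument gives the central limit theorem for Lipschitz processes (Jain and Marcus, 1975). Truncation and exponential inequalities then lead from there to the LIL, see Ledoux and Talagrand (1991).

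Other approaches also use empirical process theory. Nguyen et al (2026) treat possibly discontinuous VC-subgraph classes, taking an LIL and maximal inequalities for such classes as input. For Lipschitz integrands, the order $1/\sqrt N$ is known in mean for the objective function, and in probability for solutions, from entropy bounds and peeling (van der Vaart, 1998, Corollaries 19.35 and 5.53). Oliveira and Thompson (2023) derive finite-sample bounds by chaining and self-normalisation. Chaining also underlies the rates for solutions in Schötz (2019) and, for subgaussian increments, in Zekhnini et al (2026). Bounds of iterated logarithm type for solutions are given by He and Wang (1995) and Brunel et al (2019) for convex losses.

In this paper, we prove the rates of Banholzer et al (2022) directly. We subtract a quadratic penalty from the increments of $\hat f_N-f$ and compare the resulting maximum with that of a linear function with Gaussian slope. For a linear function, the maximum is bounded by completing the square. This gives one inequality, Lemma 2, with a free parameter $t$. The choice $t=0$ yields the rates in mean, and $t$ of order $\log\log N$ yields the almost sure rates. Since the penalty has the form of the growth condition, optimal solutions need no separate probabilistic argument. Table 1 lists the outcome.

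| quantity | Banholzer et al (2022) | this paper |
|---|---|---|
| objective and optimal value, almost surely | $O(b_N)$ (Lemma 1, Thm. 4) | $O(b_N)$, same constant (Thm. 1) |
| objective and optimal value, in mean | $o(b_N)$ (Prop. 2, Thm. 6) | $O(N^{-1/2})$ (Thm. 3) |
| solution, almost surely | $O(\sqrt{b_N})$; $O(b_N)$ if smooth (Prop. 1, Thm. 5) | $O(b_N)$ (Thm. 2) |
| solution, in mean | $o(\sqrt{b_N})$; $o(b_N)$ if smooth (Thm. 7) | $O(N^{-1/2})$ (Thm. 4) |
| solution, $p$-th moment, $p\ge2$ | $o(b_N)$ (Thm. 7) | $O(N^{-1})$ (Thm. 4) |

Table 1: Rates for the error under assumptions (A1)–(A2) of Section 3. The last three rows also require (B1)–(B2). "Smooth" refers to the additional assumptions of Section 4.1.

The individual devices are known. Lemma 1 is a case of the vector contraction inequality of Maurer (2016), and we reproduce his argument, which extends that of Meir and Zhang (2003). Quadratic penalties inside Rademacher averages are used by Liang et al (2015). Carrying a variance term and a positive part through symmetrisation is due to Panchenko (2003). Reverse submartingales were applied to empirical processes by Pollard (1981), and over geometric blocks to obtain upper LILs by Manole and Ramdas (2023). Our contribution is their combination in Lemmas 2 and 3. We do not claim the orders in mean as new. The almost sure rate $b_N$ for solutions, with neither smoothness nor convexity and with only second moments, is one we have not found in the literature.

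Section 2 collects the tools, and Section 3 contains the proofs of the rates. Section 4 treats the smooth case and two examples, and Section 5 concludes.

## 2 Probability in Finite Dimensions

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the supremum norm on $\mathcal X$, and $u^+:=\max\{u,0\}$. We denote by $\gamma$ a standard normal vector in $\mathbb R^n$ and by $\varepsilon_1,\varepsilon_2,\dots$ uniform random signs, independent of each other and of everything else.

### 2.1 Basic Limit Theorems

Besides the strong law of large numbers and the Borel–Cantelli lemma, we use two classical facts about real random variables.

*Doob's inequality.* If $Z_1,\dots,Z_j$ is a nonnegative submartingale and $c>0$, then $\mathbb P(\max_i Z_i>c)\le\mathbb E[Z_j]/c$.

*The scalar LIL* (Hartman and Wintner, 1941). If $Y_1,Y_2,\dots$ are i.i.d. with mean zero and variance $s^2<\infty$, then $\limsup_N|N^{-1}\sum_{i\le N}Y_i|/b_N=s$ almost surely.

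### 2.2 A Contraction Inequality

**Lemma 1** (Maurer, 2016). *Let $a:\mathcal X\to\mathbb R$ be bounded and let $\psi_i:\mathcal X\to\mathbb R$ be Lipschitz with constant $\ell_i$, $i=1,\dots,N$. Put $s^2:=\frac\pi2\sum_i\ell_i^2$. Then, for any $z\in\mathcal X$,*

$$\mathbb E\sup_{x\in\mathcal X}\Big\{a(x)+\sum_{i=1}^N\varepsilon_i\psi_i(x)\Big\}\le\mathbb E\sup_{x\in\mathcal X}\big\{a(x)+s\langle\gamma,x-z\rangle\big\}.$$

*Proof* For $N=1$, we have $\ell_1\|x-y\|=\mathbb E|s\langle\gamma,x-y\rangle|$, and so

$$\begin{aligned}
2\,\mathbb E\sup_x\{a(x)+\varepsilon_1\psi_1(x)\}&=\sup_{x,y}\{a(x)+a(y)+\psi_1(x)-\psi_1(y)\}\\
&\le\mathbb E\sup_{x,y}\{a(x)+a(y)+|s\langle\gamma,x-y\rangle|\}\\
&=2\,\mathbb E\sup_x\{a(x)+s\langle\gamma,x-z\rangle\}.
\end{aligned}$$

In the last step, the absolute value is dropped by exchanging $x$ and $y$, and the symmetry of $\gamma$ is used.

For general $N$, replace the terms $\varepsilon_i\psi_i(x)$ one at a time by $\sqrt{\pi/2}\,\ell_i\langle\gamma_i,x-z\rangle$, with independent copies $\gamma_i$ of $\gamma$. At each step, condition on the other terms and absorb them into $a$. Finally, $\sqrt{\pi/2}\sum_i\ell_i\gamma_i$ is distributed as $s\gamma$. □

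## 3 Rates of Convergence

We work under the two basic assumptions of Banholzer et al (2022).

**(A1)** $\mathbb E[h^2(x_0,\xi)]<\infty$ for some $x_0\in\mathcal X$.

**(A2)** For almost every value of $\xi$, the function $h(\cdot,\xi)$ is Lipschitz on $\mathcal X$ with constant $G(\xi)$, where $G\ge0$ is measurable and $L^2:=\mathbb E[G^2(\xi)]<\infty$.

For optimal solutions only, we add their two conditions on problem (1).

**(B1)** Problem (1) has a unique solution $x^*$.

**(B2)** There are $\alpha>0$ and a neighbourhood $V$ of $x^*$ such that $f(x)\ge f^*+\alpha\|x-x^*\|^2$ on $\mathcal X\cap V$.

Changing $h$ on a null set, we may assume that (A2) holds for every value of $\xi$. Then $f$ and $\hat f_N$ are continuous, and the suprema below can be taken over countable sets. We set

$$\Delta_N:=\hat f_N-f,\qquad d:=\operatorname{diam}(\mathcal X),\qquad\sigma:=\sup_{x\in\mathcal X}\operatorname{std}\big(h(x,\xi)\big),$$

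where $\sigma$ is finite by (A1)–(A2).

### 3.1 Comparison with a Linear Function

For $z\in\mathcal X$ and $\lambda>0$, define the nonnegative, integrable random variables

$$R_N(z,\lambda):=\max_{x\in\mathcal X}\big\{2\lambda|\Delta_N(x)-\Delta_N(z)|-\lambda^2\|x-z\|^2\big\},\qquad W_N:=\frac\pi N\sum_{i=1}^N\big(G^2(\xi_i)+L^2\big).\tag{3}$$

If $\Delta_N$ were affine with slope $v$, then $R_N$ would be at most $\|v\|^2$. The next lemma shows that $R_N$ always behaves at worst like the squared norm of a Gaussian slope of size $1/\sqrt N$.

**Lemma 2** *Under (A1)–(A2), for all $z\in\mathcal X$, $\lambda>0$, $t\ge0$ and $N\in\mathbb N$,*

$$\mathbb E\Big(R_N(z,\lambda)-\frac{tW_N}{N}\Big)^+\le\frac{4\pi L^2}{N}\,\mathbb E\big(\|\gamma\|^2-t\big)^+.\tag{4}$$

*Proof* Let $R_N'$ be defined as $R_N(z,\lambda)$, but without the absolute value. Then $R_N(z,\lambda)$ is the larger of the variables $R_N'$ belonging to $h$ and to $-h$. It therefore suffices to prove (4) for $R_N'$ with $2\pi$ in place of $4\pi$.

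Take an independent second sample $\xi_1',\dots,\xi_N'$ and put

$$\psi_i(x):=\frac{2\lambda}N\big(h(x,\xi_i)-h(z,\xi_i)-h(x,\xi_i')+h(z,\xi_i')\big),\qquad U:=\frac\pi{N^2}\sum_{i=1}^N\big(G^2(\xi_i)+G^2(\xi_i')\big).$$

Given the first sample, $\sum_i\psi_i(x)$ has mean $2\lambda(\Delta_N(x)-\Delta_N(z))$ and $U$ has mean $W_N/N$. Moreover, swapping $\xi_i$ and $\xi_i'$ changes the sign of $\psi_i$ and preserves both $U$ and the joint law of the samples. Jensen's inequality, followed by random swaps, thus gives

$$\mathbb E\Big(R_N'-\frac{tW_N}N\Big)^+\le\mathbb E\Big(\max_x\Big\{\sum_i\varepsilon_i\psi_i(x)-\lambda^2\|x-z\|^2\Big\}-tU\Big)^+=\mathbb E\sup_x\Big\{a(x)+\sum_i\varepsilon_i\psi_i(x)\Big\},$$

where $a(x):=-\lambda^2\|x-z\|^2-tU\,\mathbf 1_{\{x\ne z\}}$. The equality holds because $tU\ge0$ and $\psi_i(z)=0$, so that the point $x=z$ supplies the zero in the positive part.

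Now condition on both samples. The function $\psi_i$ is Lipschitz with constant $\frac{2\lambda}N\big(2G^2(\xi_i)+2G^2(\xi_i')\big)^{1/2}$, so Lemma 1 applies with $s=2\lambda\sqrt U$. Completing the square yields

$$\sup_x\big\{2\lambda\sqrt U\langle\gamma,x-z\rangle-\lambda^2\|x-z\|^2-tU\,\mathbf 1_{\{x\ne z\}}\big\}\le U\big(\|\gamma\|^2-t\big)^+.$$

Since $U$ is independent of $\gamma$ and $\mathbb E[U]=2\pi L^2/N$, the claim follows. □

### 3.2 Almost Sure Rates of Convergence

The term $W_N$ in (4) gives a Gaussian tail on the right-hand side although $G$ has only two moments. As $W_N$ converges almost surely, no truncation is required.

**Lemma 3** *Assume (A1)–(A2). Let $z\in\mathcal X$, let $\lambda_0,\lambda_1,\dots$ be positive numbers, and write $k(N):=\lfloor\log_2N\rfloor$. Then, almost surely,*

$$\limsup_{N\to\infty}\frac{R_N(z,\lambda_{k(N)})}{b_N^2}\le16\pi L^2.$$

*Proof* Fix $k\ge1$, put $m:=2^k$ and $t:=8\log k$, and consider

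$$Z_N:=\big(R_N(z,\lambda_k)-tW_N/m\big)^+.$$

By (3), $Z_N$ is the supremum of the sample averages $\bar u_N:=N^{-1}\sum_{i\le N}u(\xi_i)$ over a countable family of integrable functions $u$ that does not depend on $N$. This family consists of the zero function and one function for each sign and each $x$ in a countable dense subset of $\mathcal X$.

Let $\mathcal E_N$ be the $\sigma$-algebra generated by the measurable functions of $(\xi_1,\xi_2,\dots)$ that are symmetric in the first $N$ arguments. These $\sigma$-algebras decrease, and $\mathbb E[\bar u_N\mid\mathcal E_{N+1}]=\bar u_{N+1}$ by symmetry. Hence $\mathbb E[Z_N\mid\mathcal E_{N+1}]\ge Z_{N+1}$, that is, $Z_{2m-1},\dots,Z_m$ is a submartingale in this order. Doob's inequality and Lemma 2 give

$$\mathbb P\Big(\max_{m\le N<2m}Z_N>\frac1m\Big)\le m\,\mathbb E[Z_m]\le4\pi L^2\,\mathbb E\big(\|\gamma\|^2-t\big)^+\le\frac{16\pi L^2\,2^{n/2}}{k^2},$$

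where we used $v^+\le4e^{v/4}$ and $\mathbb E\,e^{\|\gamma\|^2/4}=2^{n/2}$.

By the Borel–Cantelli lemma, almost surely for all large $N$ and $k=k(N)$,

$$\frac{R_N(z,\lambda_k)}{b_N^2}\le\frac{1+8W_N\log k}{2^kb_N^2}\le\frac{1+8W_N\log k}{\operatorname{LLog}(N)}.$$

The right-hand side tends to $16\pi L^2$, because $\log k(N)\sim\operatorname{LLog}(N)$ and $W_N\to2\pi L^2$ almost surely. □

#### 3.2.1 Rate of Convergence of Objective Functions and Optimal Values

The definition (3) implies, for all $x,z\in\mathcal X$ and $\lambda>0$,

$$|\Delta_N(x)|\le|\Delta_N(z)|+\frac{R_N(z,\lambda)}{2\lambda}+\frac\lambda2\|x-z\|^2.\tag{5}$$

**Theorem 1** *Under (A1)–(A2), we have $|\hat f_N^*-f^*|\le\|\hat f_N-f\|_\infty$ for all $N$ and, almost surely,*

$$\limsup_{N\to\infty}\frac{\|\hat f_N-f\|_\infty}{b_N}=\sigma.$$

*Proof* The first claim follows by taking minima in $f-\|\Delta_N\|_\infty\le\hat f_N\le f+\|\Delta_N\|_\infty$.

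Let $\delta>0$, and choose a finite set $F\subset\mathcal X$ such that every point of $\mathcal X$ lies within distance $\delta$ of $F$. Put $\lambda_k:=b_{2^k}/\delta$. Since $b_N$ is nonincreasing and $Nb_N^2$ is nondecreasing, we have $b_N\le\delta\lambda_{k(N)}\le2b_N$. Applying (5) with the point $z\in F$ nearest to $x$, we get

$$\frac{\|\Delta_N\|_\infty}{b_N}\le\max_{z\in F}\Big\{\frac{|\Delta_N(z)|}{b_N}+\frac\delta2\,\frac{R_N(z,\lambda_{k(N)})}{b_N^2}\Big\}+\delta.$$

By the scalar LIL and Lemma 3, the limit superior is almost surely at most $\sigma+(8\pi L^2+1)\delta$. Letting $\delta\to0$ along a sequence proves the upper bound. The lower bound is the scalar LIL at a sequence of points $z_j$ with $\operatorname{std}(h(z_j,\xi))\to\sigma$. □

In particular, for each $\epsilon>0$, almost surely $\|\hat f_N-f\|_\infty\le(1+\epsilon)\sigma b_N$ for all large $N$. This includes the case $\sigma=0$, in which $\Delta_N$ vanishes almost surely.

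*Remark 1* The scalar LIL is needed only for the constant $\sigma$. Indeed, apply Lemma 3 to the integrand $(s,\xi)\mapsto s\,h(z,\xi)$ on $[0,1]$, with base point $0$ and $\lambda_k=1$. Then $R_N=\Delta_N(z)^2$ as soon as $|\Delta_N(z)|\le1$, so $\Delta_N(z)=O(b_N)$ almost surely.

#### 3.2.2 Rate of Convergence of Optimal Solutions

Under (B1)–(B2), the ratio $(f(x)-f^*)/\|x-x^*\|^2$ is continuous and positive on the compact set $\mathcal X\setminus\operatorname{int}V$. Hence there is a $\beta>0$ with

$$f(x)\ge f^*+\beta\|x-x^*\|^2\quad\text{for all }x\in\mathcal X.\tag{6}$$

Let $c=\beta$, or let $c=\alpha$ and $\hat x_N^*\in V$. Since $\hat f_N(\hat x_N^*)\le\hat f_N(x^*)$, we have

$$c\|\hat x_N^*-x^*\|^2\le f(\hat x_N^*)-f(x^*)\le\Delta_N(x^*)-\Delta_N(\hat x_N^*).\tag{7}$$

Inserting $x=\hat x_N^*$ in (3) therefore gives

$$c^2\|\hat x_N^*-x^*\|^2\le R_N(x^*,c).\tag{8}$$

**Theorem 2** *Under (A1)–(A2) and (B1)–(B2), almost surely,*

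$$\limsup_{N\to\infty}\frac{\|\hat x_N^*-x^*\|}{b_N}\le\frac{4\sqrt\pi\,L}{\alpha},$$

*and $\|\hat x_N^*-x^*\|^2\le\frac2\alpha\|\hat f_N-f\|_\infty$ for all large $N$.*

*Proof* By (8) and Lemma 3 with $c=\lambda_k=\beta$, we have $\hat x_N^*\to x^*$ almost surely. Thus $c=\alpha$ is admissible for all large $N$. The first claim now follows from (8) and Lemma 3 with $\lambda_k=\alpha$, and the second from (7). □

### 3.3 Rates of Convergence in Mean

Here we need only the case $t=0$ of Lemma 2, which reads

$$\mathbb E[R_N(z,\lambda)]\le\frac{4\pi nL^2}N.\tag{9}$$

#### 3.3.1 Rate of Convergence of Objective Functions and Optimal Values

**Theorem 3** *Under (A1)–(A2), for every $N\in\mathbb N$,*

$$\big|\mathbb E[\hat f_N^*]-f^*\big|\le\mathbb E|\hat f_N^*-f^*|\le\mathbb E\|\hat f_N-f\|_\infty\le\frac{\sigma+2Ld\sqrt{\pi n}}{\sqrt N}.$$

*In particular, all three quantities are $o(b_N)$.*

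*Proof* Only the last inequality needs proof. Fix $z\in\mathcal X$. By (5), (9) and $\mathbb E|\Delta_N(z)|\le\sigma/\sqrt N$,

$$\mathbb E\|\Delta_N\|_\infty\le\frac\sigma{\sqrt N}+\frac{2\pi nL^2}{\lambda N}+\frac{\lambda d^2}2.$$

Take the infimum over $\lambda>0$. □

#### 3.3.2 Rate of Convergence of Optimal Solutions

**Theorem 4** *Under (A1)–(A2) and (B1)–(B2), with $\beta$ as in (6), for every $N\in\mathbb N$,*

$$\mathbb E\|\hat x_N^*-x^*\|^2\le\frac{4\pi nL^2}{\beta^2N}.$$

*Consequently, $\mathbb E\|\hat x_N^*-x^*\|=O(N^{-1/2})$, and $\mathbb E\|\hat x_N^*-x^*\|^p=O(N^{-1})$ for $2\le p<\infty$. Both are $o(b_N)$.*

*Proof* Combine (8) for $c=\beta$ with (9). The remaining claims follow from the Cauchy–Schwarz inequality and from $\|\hat x_N^*-x^*\|\le d$. □

## 4 Further Implications

### 4.1 The Continuously Differentiable Case

Banholzer et al (2022) reach the rate $b_N$ for solutions through two intermediate estimates in the norm $\|\psi\|_{1,\infty}:=\|\psi\|_\infty+\sup_{x\in\mathcal X}\|\nabla\psi(x)\|$, namely their Lemma 2 and the inequality in their Theorem 5. Our proofs do not need these estimates, but they follow as well.

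Their smoothness assumptions are that $h(\cdot,\xi)\in C^1(\mathcal X)$ almost surely and that $\nabla_xh$ also satisfies (A1)–(A2), with a Lipschitz constant $G_\nabla(\xi)$. As in their paper, $f$ is then an element of $C^1(\mathcal X)$ with $\nabla f=\mathbb E[\nabla_xh(\cdot,\xi)]$. Let $\sigma_1$ be the supremum of $\operatorname{std}(g(h(\cdot,\xi)))$ over all linear functionals $g$ on $C^1(\mathcal X)$ of norm at most one.

**Corollary 1** *Under (A1)–(A2) and these smoothness assumptions, $\limsup_N\|\hat f_N-f\|_{1,\infty}/b_N\le\sigma_1$ almost surely. If also (B1)–(B2) hold and $\mathcal X\cap V$ is star-shaped about $x^*$, then, almost surely for all large $N$,*

$$\|\hat x_N^*-x^*\|\le\frac1\alpha\|\hat f_N-f\|_{1,\infty}.$$

*Proof* Let $y=(x,x',s,v)$ range over the compact set given by $x,x'\in\mathcal X$, $|s|\le1$ and $\|v\|\le1$. Put $g_y(\psi):=s\psi(x)+\langle v,\nabla\psi(x')\rangle$, so that $\sup_y|g_y(\psi)|=\|\psi\|_{1,\infty}$.

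The integrand $(y,\xi)\mapsto g_y(h(\cdot,\xi))$ satisfies (A1)–(A2), with Lipschitz constant a multiple of $G(\xi)+G_\nabla(\xi)+\|h(\cdot,\xi)\|_{1,\infty}$. Its sampling error at $y$ is $g_y(\Delta_N)$, and its standard deviations are at most $\sigma_1$. Theorem 1 thus gives the first claim.

For the second, use (7) with $c=\alpha$ and the mean value theorem on the segment from $x^*$ to $\hat x_N^*$. □

### 4.2 Two Examples

The orders in Theorems 2 and 4 for the almost sure error and the mean squared error cannot be improved. Take $\mathcal X=[-1,1]$, $h(x,\xi)=(x-\xi)^2$ and a uniform random sign $\xi$. Then $x^*=0$ and $\hat x_N^*$ is the sample mean, so that $\limsup_N|\hat x_N^*|/b_N=1$ almost surely and $\mathbb E|\hat x_N^*|^2=1/N$.

The numerical study of Banholzer et al (2022) concerns the newsvendor problem $h(x,\xi)=2x-5\min\{x,\xi\}$ on $[0,100]$ with standard lognormal $\xi$. This integrand has a kink at $x=\xi$, so their smoothness assumptions fail. However, (A1)–(A2) hold with $G=3$. Moreover, $f'(x)=2-5\,\mathbb P(\xi>x)$ has an interior zero and $f''>0$ on $(0,100)$, which gives (B1)–(B2). Theorems 2 and 4 therefore prove the rates for solutions that were observed in that study.

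## 5 Conclusion

For square-integrable Lipschitz integrands on a compact subset of $\mathbb R^n$, the almost sure and mean rates of the SAA follow from the single inequality (4). Its proof consists of symmetrisation, a two-point contraction argument and completing a square. Doob's inequality turns it into an almost sure bound. Under uniqueness and second-order growth, the same inequality controls optimal solutions, so the differentiability assumptions previously used for the rate $b_N$ can be dropped.
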